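# A Short Proof of Weak Convergence in Scale-Space for Local Likelihood, with a Corrected Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Local likelihood SiZer is supported by a theorem of Park and Huh (2012), which says that the centered local polynomial estimator has a Gaussian limit as a process in location and bandwidth. We give an elementary proof of this convergence for canonical-link models with a cumulant function finite on the whole line, a bounded natural parameter, a covariate in $[0,1]$, and bandwidths in a compact subset of $(0,\infty)$. One integration by parts bounds all the random terms by a single square-integrable variable, and this bound yields existence, linearization, centering and tightness. The original statement needs two repairs. Its mean need not exist, so we take the mean after a truncation that is inactive with probability tending to one. Its covariance is incorrect in general, as a logistic example shows, and we give the correct one. The original covariance is recovered for a constant regression function, and for normal responses with centering conditional on the design.

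**Key words:** Generalized linear models, Integration by parts, Local likelihood, SiZer, Weak convergence.

## 1 Introduction

Fan et al. (1995) developed local polynomial fitting for generalized linear models. Chaudhuri and Marron (1999) introduced SiZer, which examines kernel smooths at many bandwidths together, and Chaudhuri and Marron (2000) proved weak convergence of the resulting surfaces for density and regression estimators. Li and Marron (2005) carried SiZer over to local likelihood. Park and Huh (2012) stated the corresponding weak convergence result as their Theorem 1, with convergence of the supremum as their Theorem 2.

The argument of Park and Huh (2012) linearizes the estimator by means of a uniform law from Huh (2010), the convexity lemma of Pollard (1991), and a quadratic approximation lemma. It then checks Lindeberg's condition and the two-parameter tightness criterion of Bickel and Wichura (1971). For the supremum it appeals to a further argument of Chaudhuri and Marron (2000). General theorems on processes of minimizers were given by Germain and Roueff (2009) and Kato (2009). To apply these, one must first establish limit theory for the criterion or score process, and centering at the mean needs a separate argument.

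In this paper, we base the whole proof on one inequality. It bounds a weighted sum of the observations by a norm of the weight function times a random variable $R_n$. This variable is the same for all weights and has bounded second moment. The linear part of the estimator is then equicontinuous, and the remainder is of order $R_n^2/n$. Apart from calculus, we need only the multivariate central limit theorem, the Arzelà–Ascoli theorem, and the basic facts of weak convergence. No chaining, entropy bound, argmax theorem or preliminary consistency proof is used.

Theorem 1 of Park and Huh (2012) cannot be proved exactly as written, because it is false. Our statement differs from it in three ways. First, we correct the covariance. The original formula fails in one of that paper's own simulation models, whatever function of the design is used for centering. Second, we define the mean by truncation, since the estimator may fail to exist or to be integrable. We treat both the ordinary mean and the mean given the design, because the original statement displays the first while its proof uses conditional moments. Third, our assumptions are weaker. We cover every model, polynomial degree and derivative order of the original theorem, and we need neither smoothness of the regression function nor more than two moments.

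The individual ideas are classical. Nadaraya (1965) and Schuster (1969) integrated kernel estimators by parts, our inequality is a weighted form of the $L^2$ discrepancy bound of Zaremba (1968), and the cumulative process in it is a marked empirical process as in Stute (1997). Trapping a concave maximizer in a ball follows Pollard (1991) and Hjort and Pollard (1993). The latter also distinguish the conditional and unconditional sandwich covariances. Hjort and Jones (1996) expanded about the best local parameter at a fixed bandwidth in density estimation. Our contribution is the short combination of these ideas and the corrected statement.

Section 2 defines the estimator, and Section 3 contains the complete proof. Section 4 compares the result with the original statement. Section 5 discusses its scope, and Section 6 verifies the counterexamples.

## 2 Local likelihood in scale-space

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, with $X\in[0,1]$. Put $\mu(u)=E(Y|X=u)$ and $v(u)=Var(Y|X=u)$. In an exponential family with canonical link, the conditional density of $Y$ is $\exp\{y\eta(u)-b(\eta(u))+c(y)\}$, so that $\mu=b'(\eta)$ and $v=b''(\eta)$.

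Let $H\subset(0,\infty)$ and $I\subset[0,1]$ be compact intervals. For $t=(h,x)\in T=H\times I$, a kernel $K$ and a degree $p$, define
$$
k_t(u)=\frac1hK\Big(\frac{u-x}{h}\Big),\qquad 
z_t(u)=\Big(1,\frac{u-x}{h},\dots,\frac{(u-x)^p}{h^pp!}\Big)^\top .
$$
Up to terms free of $\beta\in\mathbb R^{p+1}$, the local log-likelihood is
$$
Q_n(t,\beta)=\frac1n\sum_{i=1}^n k_t(X_i)\big\{Y_i\,\beta^\top z_t(X_i)-b(\beta^\top z_t(X_i))\big\}.
$$
If $\widehat\beta_t$ maximizes it, the estimator of the $m$th derivative, $0\le m\le p$, is
$$
\widehat\eta^{(m)}_h(x)=h^{-m}e_{m+1}^\top\widehat\beta_t, \tag{1}
$$
where $e_j$ is the $j$th unit vector.

A convention is needed before (1) has a mean. With Bernoulli or Poisson data, all responses vanish with positive probability, and then there is no maximizer. Section 6 shows that (1) can also exist almost surely without being integrable. We therefore fix constants $M_n\to\infty$ with $M_n=o(n^{1/2})$, and **set the estimator to zero if there is no unique maximizer or if (1) exceeds $M_n$ in absolute value**. The limit will not depend on $M_n$. For each $t$ the estimator is measurable: by the implicit function theorem, the samples with a unique maximizer form an open set on which that maximizer is continuous.

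We use the following conditions.

**(B.1)** The function $b$ has three continuous derivatives on $\mathbb R$, and $b''>0$.

**(B.2)** $EY^2<\infty$, and $\mu=b'(\eta)$ for a bounded function $\eta$.

**(B.3)** The kernel $K$ is nonnegative and locally Lipschitz, and $S_t=E\{k_t(X)z_t(X)z_t(X)^\top\}$ is nonsingular for every $t\in T$.

These hold under the assumptions of Park and Huh (2012). Their (A.2) and (A.3) make $b$ the cumulant function of a nondegenerate family on all of $\mathbb R$, which gives (B.1). Their (A.1) makes $\eta$ continuous on $[0,1]$, so $\eta$, $\mu$ and $v$ are bounded, which gives (B.2). Their kernel is Gaussian and their $X$ has a density, which gives (B.3).

## 3 Asymptotic results

Throughout, $C$ denotes finite constants that do not depend on $n$, $t$ or the sample. Weak convergence refers to the supremum norm on $T$, with outer expectations where needed (van der Vaart and Wellner, 1996).

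Let $\mathcal A$ be the space of absolutely continuous functions on $[0,1]$ for which
$$
\|a\|=\sup_u|a(u)|+\Big(\int_0^1a'(u)^2du\Big)^{1/2}<\infty .
$$
The product rule gives $\|a\bar a\|\le\|a\|\|\bar a\|$. For a square-integrable function $V$ of $(X,Y)$, write
$$
G_n^V(a)=n^{-1/2}\sum_{i=1}^n\big[V_i\,a(X_i)-E\{Va(X)\}\big].
$$

**Lemma 1** *(i) There is a random variable $R_n^V\ge0$ with $E(R_n^V)^2\le2EV^2$ such that*
$$
|G_n^V(a)|\le R_n^V\|a\|\quad\text{for all }a\in\mathcal A .
$$
*(ii) If $t\mapsto a_t$ and $t\mapsto\bar a_t$ are continuous from $T$ to $\mathcal A$, then $G_n^V(a_t)+G_n^1(\bar a_t)$ converges weakly in $C(T)$ to a zero-mean Gaussian process with the covariance of $Va_t(X)+\bar a_t(X)$.*

**Proof.** Let $B_n(u)=G_n^V(1_{[u,1]})$, so that $EB_n(u)^2\le EV^2$. Since $a(X)=a(0)+\int_0^1a'(u)1_{[u,1]}(X)\,du$, Fubini's theorem gives
$$
G_n^V(a)=a(0)B_n(0)+\int_0^1a'(u)B_n(u)\,du. \tag{2}
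$$
Part (i) follows from the Cauchy–Schwarz inequality, with $(R_n^V)^2=B_n(0)^2+\int_0^1B_n(u)^2du$.

For (ii), consider the event $R_n^V+R_n^1\le A$. By Chebyshev's inequality, its probability is close to one for large $A$, uniformly in $n$. On this event, (i) bounds the process by $A(\|a_t\|+\|\bar a_t\|)$, and its increments by $A(\|a_s-a_t\|+\|\bar a_s-\bar a_t\|)$. By the Arzelà–Ascoli theorem, the paths then lie in a compact subset of $C(T)$ that does not depend on $n$. The sequence is thus tight, and its finite-dimensional distributions converge by the central limit theorem for i.i.d. vectors. ■

At a fixed bandwidth, the natural point of expansion is the maximizer of $Q(t,\beta)=EQ_n(t,\beta)$. Lemma 2 records its properties.

**Lemma 2** *Under (B.1)–(B.3), $Q(t,\cdot)$ has a unique maximizer $\beta_t$, which is continuous in $t$.*

**Proof.** The Hessian $-E\{k_t\,b''(\beta^\top z_t)z_tz_t^\top\}$ is negative definite, so there is at most one maximizer. Take $A>\sup|\eta|$. The function $b$ lies above its tangents at $\pm A$, and the range of $\mu$ lies in a compact subinterval of $(b'(-A),b'(A))$. Hence $\mu(u)y-b(y)\le C-c_0|y|$ for some $c_0>0$, all $u$, and all real $y$.

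By (B.3) and compactness, $E\{k_t|e^\top z_t|\}$ is bounded away from zero over $t\in T$ and unit vectors $e$. Thus $Q(t,\beta)\le C-c_1|\beta|$ with $c_1>0$, while $Q(t,0)\ge-C$. The maximizers therefore exist and lie in a fixed ball. Since $Q$ is jointly continuous, every limit point of $\beta_s$ as $s\to t$ maximizes $Q(t,\cdot)$, and so equals $\beta_t$. ■

Define
$$
\mu_t(u)=b'(\beta_t^\top z_t(u)),\qquad v_t(u)=b''(\beta_t^\top z_t(u)),\qquad J_t=E\{k_t(X)v_t(X)z_t(X)z_t(X)^\top\},
$$
$$
w_t(u)=h^{-m}e_{m+1}^\top J_t^{-1}z_t(u)k_t(u). \tag{3}
$$
The matrix $J_t$ is continuous and positive definite, so its eigenvalues are at least some $\lambda>0$ on $T$.

The functions $\mu_t$, $v_t$ and the entries of $z_t$ are continuous in $t$ as elements of $\mathcal A$, because they and their $u$-derivatives are jointly continuous in $(t,u)$. The same argument applies to $k_t$ for the Gaussian kernel. For a locally Lipschitz kernel, it follows from the continuity of translation and dilation in $L^2$. Hence $w_t$ and all products of these functions are continuous, and therefore bounded, as maps from $T$ to $\mathcal A$.

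Put
$$
R_n=1+R_n^1+R_n^Y,\qquad \delta=n^{-1/2}R_n,
$$
so that $ER_n^2\le C$. The next lemma is a deterministic statement about samples for which $\delta$ is small.

**Lemma 3** *Under (B.1)–(B.3), there is a constant $\delta_0>0$ with the following property. If $\delta\le\delta_0$, then for every $t\in T$ the maximizer $\widehat\beta_t$ exists, is unique, and satisfies*
$$
|\widehat\beta_t-\beta_t|\le1,\qquad 
\big|\widehat\beta_t-\beta_t-J_t^{-1}\nabla_\beta Q_n(t,\beta_t)\big|\le C\delta^2 .
$$

**Proof.** Let $F(d)=\nabla_\beta Q_n(t,\beta_t+d)$. Since $EF(0)=0$ and $EF'(0)=-J_t$, we have, entry by entry,
$$
n^{1/2}F(0)=G_n^Y(k_tz_t)-G_n^1(k_t\mu_tz_t),\qquad 
n^{1/2}\{F'(0)+J_t\}=-G_n^1(k_tv_tz_tz_t^\top).
$$
The matrix $F'(d)$ does not involve the responses, and by (B.1) it is Lipschitz on $|d|\le1$ with a constant free of $n$, $t$ and the sample. Lemma 1(i) therefore gives a constant $C_1>0$ such that
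$$
|F(0)|\le C_1\delta,\qquad |F'(d)+J_t|\le C_1(\delta+|d|)\quad\text{for }|d|\le1, \tag{4}
$$
where matrices carry the operator norm.

Set $r=2C_1\delta/\lambda$ and $\kappa=C_1(\delta+r)$. Choose $\delta_0$ so that $\delta\le\delta_0$ implies $r\le1$ and $\kappa<\lambda/2$. By (4), on the ball $|d|\le r$ the matrix $F'(d)$ is negative definite and
$$
|F(d)-F(0)+J_td|\le\kappa r. \tag{5}
$$
On the sphere $|d|=r$, this gives
$$
d^\top F(d)\le r^2(\lambda/2-\lambda+\kappa)<0 .
$$
So the maximum of $Q_n(t,\beta_t+d)$ over the ball is attained at an interior point $\widehat d$, where $F(\widehat d)=0$. Because $Q_n(t,\cdot)$ is concave and $F'(\widehat d)$ is negative definite, $\beta_t+\widehat d$ is the unique global maximizer. Finally, (5) at $\widehat d$ gives $|\widehat d-J_t^{-1}F(0)|\le\kappa r/\lambda\le C\delta^2$. ■

Theorem 1 is the main result. In it, $\mathbb E$ denotes either the conditional expectation given $X_1,\dots,X_n$ or the ordinary expectation.

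**Theorem 1** *Assume (B.1)–(B.3), let $0\le m\le p$, and use the truncation of Section 2. On an event whose probability tends to one, $\widehat\beta_t$ exists uniquely and the truncation is inactive for all $t\in T$. The process*
$$
U_n(h,x)=n^{1/2}\Big[\widehat\eta_h^{(m)}(x)-\mathbb E\{\widehat\eta_h^{(m)}(x)\}\Big]
$$
*converges weakly on $H\times I$ to a zero-mean Gaussian process $Z$ with continuous paths. For the conditional expectation, the covariance of $Z$ is*
$$
\Gamma(s,t)=E\{v(X)w_s(X)w_t(X)\}. \tag{6}
$$
*For the ordinary expectation, it is*
$$
\Gamma(s,t)+E\big[w_s(X)w_t(X)\{\mu(X)-\mu_s(X)\}\{\mu(X)-\mu_t(X)\}\big]. \tag{7}
$$

**Proof.** On the event $\delta\le\delta_0$, Lemma 3 bounds (1) by a constant, so no truncation occurs once $n$ is large. The complementary event has probability at most $C/n$. This proves the first assertion.

Let $\eta_t=h^{-m}e_{m+1}^\top\beta_t$, and define $D_n$ by
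$$
n^{1/2}\{\widehat\eta_h^{(m)}(x)-\eta_t\}=L_n(t)+D_n(t),\qquad 
L_n(t)=n^{-1/2}\sum_{i=1}^nw_t(X_i)\{Y_i-\mu_t(X_i)\}. \tag{8}
$$
Here $L_n(t)=n^{1/2}h^{-m}e_{m+1}^\top J_t^{-1}\nabla_\beta Q_n(t,\beta_t)$, so $|L_n(t)|\le Cn^{1/2}\delta$ for every sample.

Let $n$ be large. If $\delta\le\delta_0$, Lemma 3 gives $|D_n(t)|\le Cn^{1/2}\delta^2$. If $\delta>\delta_0$, then
$$
|D_n(t)|\le n^{1/2}(M_n+C+C\delta)\le CM_nn^{1/2}\delta^2 .
$$
Thus, for every sample,
$$
\sup_{t\in T}|D_n(t)|\le\Delta_n:=CM_nn^{-1/2}R_n^2,\qquad E\Delta_n\to0. \tag{9}
$$
Subtracting from (8) its $\mathbb E$-expectation, we obtain
$$
\sup_{t\in T}\big|U_n(t)-\{L_n(t)-\mathbb EL_n(t)\}\big|\le\Delta_n+\mathbb E\Delta_n ,
$$
and the right side tends to zero in mean.

Put $\varepsilon=Y-\mu(X)$. The process $L_n-\mathbb EL_n$ equals $G_n^\varepsilon(w_t)$ for the conditional expectation, and $G_n^Y(w_t)-G_n^1(w_t\mu_t)$ for the ordinary one. By Lemma 1(ii), these converge weakly in $C(T)$ to Gaussian processes with covariances (6) and (7). Slutsky's lemma completes the proof. ■

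Theorem 2 is the statement used for simultaneous inference.

**Theorem 2** *In the setting of Theorem 1, $\sup_T|U_n|$ converges weakly to $\sup_T|Z|$, which is finite almost surely.*

**Proof.** The supremum norm is a continuous functional, and $Z$ is continuous on the compact set $T$. ■

## 4 Comparison with the original statement

In our notation, the weight function and the covariance of Park and Huh (2012) are
$$
W_t(u)=h^{-m}e_{m+1}^\top\{v(x)S_t\}^{-1}z_t(u)k_t(u),\qquad 
cov(s,t)=E\{v(X)W_s(X)W_t(X)\}.
$$
The second formula is the limit in their (A.5), by the law of large numbers. Comparison with (3) and (6) shows that, for conditional centering, the correction consists of replacing $v(x)S_t$ by $J_t$.

The discrepancy comes from their Lemma 1, which expands the likelihood about $(\eta(x),0,\dots,0)^\top$. When $h$ is fixed, the estimator converges to $\beta_t$, which is in general a different point. Their proof then analyzes the linear surrogate
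$$
\widetilde\eta_h^{(m)}(x)=n^{-1}\sum_{i=1}^nW_t(X_i)\{Y_i-\mu(x)\}.
$$
Proposition 1 recovers the original covariance for this surrogate, and for the estimator itself in two cases.

**Proposition 1** *Under the assumptions of Park and Huh (2012), Theorems 1 and 2 hold with covariance $cov$:*

*(i) if $\eta$ is constant, for either expectation;*

*(ii) for normal responses and the conditional expectation, even without truncation;*

*(iii) with $\widetilde\eta_h^{(m)}$ in place of $\widehat\eta_h^{(m)}$, for the conditional expectation and without truncation.*

**Proof.** In (i), $\beta_t=(\eta,0,\dots,0)^\top$. Hence $\mu_t=\mu$ and $J_t=v(x)S_t$, and both (6) and (7) equal $cov$.

In (ii), $b''\equiv1$, so $w_t=W_t$. For $n>p$, the estimator exists almost surely for all $t$ and is linear in the responses. Its conditional mean is therefore the estimator computed from the sample $(X_i,\mu(X_i))$. That sample satisfies (B.1)–(B.3) with the same $\beta_t$ and $J_t$. Applying Lemma 3 to both samples and subtracting gives $U_n(t)=G_n^\varepsilon(W_t)+O_P(n^{-1/2})$ uniformly in $t$. Now use Lemma 1(ii).

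In (iii), the centered process is exactly $G_n^\varepsilon(W_t)$. Since $v$ is continuous and positive, $t\mapsto W_t$ is continuous in $\mathcal A$, and Lemma 1(ii) applies again. ■

Proposition 2 shows that the correction cannot be avoided by reading the mean differently. Its case $\alpha=1$ is the uniform Bernoulli model in Example 2 of Park and Huh (2012).

**Proposition 2** *Let $X$ be uniform on $[0,1]$, and let $Y$ be Bernoulli with logit $\eta(u)=\alpha(u-1/2)$, $\alpha\ne0$. Take the Gaussian kernel, $p=1$, $m\in\{0,1\}$, and $t=(h,1/2)\in T$. Then (A.1)–(A.8) of Park and Huh (2012) hold, but $\Gamma(t,t)>cov(t,t)$. Moreover, there is no sequence $c_n=c_n(X_1,\dots,X_n)$ for which $n^{1/2}\{\widehat\eta_h^{(m)}(1/2)-c_n\}$ converges weakly to $N(0,cov(t,t))$, with or without truncation.*

The proof is in the Appendix. Neither proposition is used in Section 3.

## 5 Discussion

The proof is short because it uses smoothness of the weights in the covariate $u$. In the index $(h,x)$ it needs only continuity, so the two-parameter nature of the process causes no difficulty. The second moment of $R_n$ then controls both the remainder and its expectation, which is what justifies centering at the mean.

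The constants depend on $\min H$, and we make no claim about bandwidths that shrink with $n$. Nor do we examine the quantile approximation that Park and Huh (2012) use to color the SiZer map. By Proposition 1(i), the correction does not change the limiting process under the null hypothesis of a constant regression function.

## 6 Appendix

This section verifies the two counterexamples.

**Proof of Proposition 2.** The function $\eta$ is linear, $b''(y)=e^y/(1+e^y)^2$ is positive and Lipschitz, and $Y$ is bounded. This gives (A.1)–(A.4). The weight $W_t(u)$ does not depend on $n$ and is infinitely differentiable in $(h,x,u)$ on a compact set. So (A.5) follows from the law of large numbers, the expression in (A.6) is $O(n^{-\rho/2})$, and (A.7) and (A.8) hold with constant bounds.

Since $\eta$ is linear, the population score equation is solved by $\beta_t^\top z_t=\eta$. Hence $\mu_t=\mu$ and $v_t=v$, and (6) and (7) coincide. At $x=1/2$, both $k_t$ and $v$ are symmetric about $1/2$, so $S_t$ and $J_t$ are diagonal. Therefore $w_t=\gamma W_t$, where
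$$
\gamma=\frac{v(1/2)\int_0^1k_t(u)(u-1/2)^{2m}\,du}{\int_0^1v(u)k_t(u)(u-1/2)^{2m}\,du}.
$$
Because $v(u)<v(1/2)$ for $u\ne1/2$, we have $\gamma>1$. Thus $\Gamma(t,t)=\gamma^2cov(t,t)>cov(t,t)>0$. By dominated convergence, $\gamma\to\infty$ as $|\alpha|\to\infty$, so the ratio can be arbitrarily large.

By (8), (9) and the first assertion of Theorem 1, with or without truncation,
$$
\xi_n:=n^{1/2}\{\widehat\eta_h^{(m)}(1/2)-c_n\}=G_n^\varepsilon(w_t)+n^{1/2}(\eta_t-c_n)+o_P(1).
$$
The middle term depends only on the design. Since $\varepsilon$ and $w_t$ are bounded,
$$
E\big[e^{\mathrm iG_n^\varepsilon(w_t)}\,\big|\,X_1,\dots,X_n\big]
=\prod_{j=1}^n\Big\{1-\frac{v(X_j)w_t(X_j)^2}{2n}+O(n^{-3/2})\Big\}\longrightarrow e^{-\Gamma(t,t)/2}
$$
almost surely. It follows that
$$
\limsup_n|Ee^{\mathrm i\xi_n}|\le e^{-\Gamma(t,t)/2}<e^{-cov(t,t)/2},
$$
which excludes the limit $N(0,cov(t,t))$. ■

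**An estimator without a mean.** Take standard normal responses independent of $X$, the Gaussian kernel, $p=m=1$, and $P(X\le u)=1/\log(e/u)$ for $0<u\le1$. Assumptions (A.1)–(A.8) hold for the same reasons as above, with $b''\equiv1$ and normal moments.

For $n\ge2$, the untruncated slope estimator exists almost surely. It equals $\sum_il_iY_i$, with design-dependent weights satisfying $\sum_il_iX_i=1$. By the Cauchy–Schwarz inequality, it is conditionally normal with standard deviation at least $1/(n^{1/2}\max_iX_i)$. But
$$
E\big(1/\max_iX_i\big)\ge\int_1^\infty\{\log(ey)\}^{-n}\,dy=\infty .
$$
So the estimator is not integrable for any $n\ge2$.
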